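\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Barycenter Guarantees for the\\ Wasserstein Geodesic Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samples for an unobserved domain can be produced by averaging optimal transport maps in a latent space. The Wasserstein geodesic generator of \citet{kim2023} does this, and it returns the Wasserstein barycenter when all observed domains have the same latent distribution. We determine its worst-case error when they do not. If the transport potentials have Hessians in a common range with condition number $\kappa$, the generator attains the optimal barycenter cost within the factor $(\kappa+1)^2/(4\kappa)$, for any dimension and any number of domains. This factor is optimal for every $\kappa$, whereas known stability bounds give the factor $\kappa$. We also bound the Wasserstein distance to the barycenter itself, with an optimal leading constant as $\kappa\to1$. Both results rest on a sharp distortion inequality for linearized optimal transport. For arbitrary potentials, we show that the additive error bound stated by Kim et al.\ is false, that it becomes true when multiplied by two, and that no affine combination of compositions of the transport maps achieves a smaller multiple.
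\end{abstract}

\section{Introduction}\label{sec1}
A conditional generative model is trained on data from a few domains, such as age groups or light conditions, and is often asked for samples from a domain lying between them. A natural target for such a domain is the Wasserstein barycenter of the observed conditional distributions \citep{agueh2011}. Solving a barycenter problem for each new label is expensive, so one would like to reuse transport maps that have been learned once.

The Wasserstein geodesic generator \citep{kim2023} follows this plan. It draws a sample from a reference domain, transports it optimally to the other observed domains, averages the latent representations, and decodes the average. With two domains, this traces a Wasserstein geodesic. The guarantee for any number of domains is the barycenter theorem in Section 4.3 of that paper, which makes two assertions. The first is that the output is exactly the barycenter when the latent distributions of the observed domains are identical. The second is that, in general, the excess barycenter cost is at most a quantity $H$ measuring the failure of the transport maps to compose consistently.

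Identical latent distributions are an idealization: in that case every latent transport map is the identity. The quantity $H$ does not say how large the error is relative to the optimal cost, or how far the output is from the barycenter. Existing analyses of the same averaging rule give either exactness for compatible families or approximation factors that ignore the regularity of the maps.

We measure heterogeneity by the condition number $\kappa$ of the transport potentials out of the reference domain. Identical latent distributions correspond to $\kappa=1$. Write $F$ for the barycenter cost, $F^*$ for its minimum, $\beta$ for the barycenter, and $\nu_\alpha$ for the generated distribution. Our main result, Theorem~\ref{thm:main}, implies
\[
F(\nu_\alpha)-F^*\le\frac{(\kappa-1)^2}{4\kappa}\,F^*
\qquad\text{and}\qquad
W_2^2(\nu_\alpha,\beta)\le\frac{2(\kappa-1)^2}{\kappa}\,F^*.
\]
The relative error is thus of second order in $\kappa-1$. At $\kappa=2$ the excess cost is at most $12.5\%$, where the best earlier stability bound known to us yields $100\%$.

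This paper contributes the following.
\begin{itemize}
\item We find the optimal distortion of the linearized optimal transport embedding on smooth and strongly convex potentials. As a consequence, every segment of weights generates an approximate geodesic.
\item We extend the exactness assertion of \citet{kim2023} from $\kappa=1$ to all $\kappa$, and prove that the resulting approximation factor is optimal already for three distributions in the plane.
\item We bound the distance to the barycenter without assuming anything about the barycenter or its transport maps. The bound covers all strongly log-concave and log-smooth representations.
\item We settle the additive assertion. The bound $H$ fails, the bound $2H$ always holds, and the constant $2$ is optimal over a broad class of generators.
\end{itemize}
Section~\ref{sec2} discusses earlier work. Section~\ref{sec3} develops the distortion inequality, and Section~\ref{sec4} applies it to the generator. Section~\ref{sec5} gives the matching worst-case examples. Proofs are collected in Appendix~\ref{appA}.

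\section{Related Works}\label{sec2}
In the latent space, the generator is a linearized barycenter whose base measure is one of the inputs. Three lines of work are therefore relevant.

\subsection{Linearized Wasserstein Barycenters}
Averaging optimal maps from a fixed measure is one step of the fixed-point method of \citet{alvarez2016}. It was proposed as a surrogate for the barycenter by \citet{merigot2020} and used to synthesize datasets by \citet{fan2023}. The surrogate is exact for compatible families, in which compositions of optimal maps are optimal \citep{boissard2015,panaretos2020,werenski2024}. Compatibility can fail even for Gaussian distributions. \citet{werenski2024} also impose two-sided Hessian bounds on the potentials, but use them to estimate the surrogate from samples. Our concern is the discrepancy between the surrogate and the barycenter.

\subsection{Approximation Guarantees for Barycenters}
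The closest approximation guarantees are those of \citet{lindheim2022,lindheim2023} for discrete measures. A reference with weight $\alpha_1$ gives the factor $1/\alpha_1$, which is attained for equal weights. A random reference, or a mixture over references, gives the factor $2$. We use the same lower bound on $F^*$ by pairwise distances as these works and \citet{kim2023}. Better factors are available for discrete measures by solving additional linear programs \citep{wang2025}, which the generator is designed to avoid.

Passing from cost to distance usually requires a variance inequality. \citet{chewi2020} obtain one from strong convexity of the potentials out of the barycenter. \citet{carlier2024} obtain H\"older-type estimates from conditions on the densities and supports of the inputs. Our distance bound uses only the maps that the generator evaluates.

\subsection{Stability of Optimal Transport Maps}
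Without regularity of the potentials, the $L^2$ distance between optimal maps is in general controlled at best by a fractional power of the Wasserstein distance between their targets \citep{delalande2023}. The sharp exponent for uniform sources on convex bodies is $1/3$ \citep{openai2026}; see also \citet{letrouit2026}. \citet{moosmuller2023} prove near-isometry with additive errors for perturbations of shifts and scalings.

If $\varphi$ is $a$-strongly convex and $b$-smooth and $\psi$ is convex, then
\begin{equation}\label{eq:known}
\|\nabla\varphi-\nabla\psi\|_{L^2(\rho)}^2\le\kappa\,W_2^2(\nabla\varphi_\#\rho,\nabla\psi_\#\rho),\qquad\kappa=b/a
\end{equation}
(\citealp[Theorem 6]{manole2024}; \citealp[Corollary 1]{balakrishnan2025}). This needs regularity of one potential only. We show that when both potentials obey the bounds, the optimal constant is $(\kappa+1)^2/(4\kappa)$, the constant of the classical Kantorovich and Wielandt matrix inequalities. Our starting point is the two-point inequality for smooth functions from the performance estimation literature \citep{taylor2017}. Inequalities of this kind were brought to optimal transport by \citet{paty2020}.

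\section{Theoretical Results on Linearized Optimal Transport}\label{sec3}
\subsection{Basic Notations}\label{sec3.1}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, and $T_\#\rho$ for the push-forward of $\rho$ by $T$. The set $\mathcal P_2(\R^d)$ of distributions with finite second moments carries the $2$-Wasserstein distance $W_2$. We use Brenier's theorem in the following form \citep{santambrogio2015}. Gradients of convex functions are optimal maps. Between two absolutely continuous elements of $\mathcal P_2(\R^d)$, the optimal coupling is unique and is given by such a gradient, and the maps in the two directions are inverse to each other almost everywhere.

\begin{definition}\label{def:class}
For $0<a\le b$, let $\Phi(a,b)$ be the set of differentiable $\varphi:\R^d\to\R$ such that $\varphi-a|\cdot|^2/2$ and $b|\cdot|^2/2-\varphi$ are convex. We set
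\[
\kappa=\frac ba,\qquad\delta=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\qquad\frac1{1-\delta^2}=\frac{(\kappa+1)^2}{4\kappa}.
\]
\end{definition}

\subsection{A Sharp Distortion Inequality}\label{sec3.2}
Every coupling of $\nabla\varphi_\#\rho$ and $\nabla\psi_\#\rho$ has the form $(\nabla\varphi(X),\nabla\psi(Y))$, where $X$ and $Y$ both have law $\rho$. Linearization chooses $X=Y$. The next lemma limits the cost that any other choice can save, and also how far that choice can move the points.

\begin{lemma}\label{lem:key}
Let $\varphi,\psi\in\Phi(a,b)$ with $a<b$, and let $X$ and $Y$ both have law $\rho\in\mathcal P_2(\R^d)$. Define random vectors $S$ and $D$ by
\[
S+D=\nabla\varphi(X)-\nabla\varphi(Y),\qquad S-D=\nabla\psi(X)-\nabla\psi(Y).
\]
For $\ell\in[\delta^2,\delta]$, put $\gamma_1=\ell-\delta^2$ and $\gamma_2=\gamma_1+(1-\ell)^2$. Then
\begin{equation}\label{eq:key}
\gamma_1\E|S|^2+\gamma_2\E|D|^2\le\ell\,\E|\nabla\varphi(X)-\nabla\psi(Y)|^2-\ell(1-\ell)\|\nabla\varphi-\nabla\psi\|_\rho^2.
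\end{equation}
\end{lemma}
The choice $\ell=\delta^2$ gives the distortion inequality. A larger $\ell$ will locate the barycenter.

\begin{theorem}\label{thm:distortion}
For all $\rho\in\mathcal P_2(\R^d)$ and $\varphi,\psi\in\Phi(a,b)$,
\[
\frac{4\kappa}{(\kappa+1)^2}\,\|\nabla\varphi-\nabla\psi\|_\rho^2\le W_2^2(\nabla\varphi_\#\rho,\nabla\psi_\#\rho)\le\|\nabla\varphi-\nabla\psi\|_\rho^2.
\]
\end{theorem}
The upper bound is standard. The lower bound requires no density, connected support, or Poincar\'e inequality for $\rho$. Section~\ref{sec5} shows that its constant is optimal.

\section{Guarantees for the Wasserstein Geodesic Generator}\label{sec4}
\subsection{Motivation and Setting}\label{sec4.1}
We recall the construction of \citet{kim2023}, with quadratic cost. Data $X\in\mathcal X$ have labels $C\in\mathcal C$, and the observed labels are $c_1,\dots,c_M$. The label space $\mathcal C$ is convex, and the latent space $\mathcal Z\subseteq\R^d$ is closed and convex. The model has an encoder $\Enc$, a generator $\Gen$, and a transport network $T$. Labeled data are compared by the metric
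\[
d_{\Enc}((x,c),(x',c'))=|(\Enc(x,c),c)-(\Enc(x',c'),c')|.
\]
Let $\mu_m$ be the law of $\Enc(X,C)$ given $C=c_m$. The transport network acts on the latent space through
\[
T_{mn}(z)=\Enc\big(T(\Gen(z,c_m),c_m,c_n),c_n\big),\qquad T_m:=T_{1m}.
\]
In this notation, their conditions are as follows.
\begin{itemize}
\item[(A1)] For each $c$, the maps $\Enc(\cdot,c)$ and $\Gen(\cdot,c)$ are mutually inverse.
\item[(A2)] Each $\mu_m$ is absolutely continuous and belongs to $\mathcal P_2(\R^d)$.
\item[(A3)] Each $T_{mn}$ is the optimal transport map from $\mu_m$ to $\mu_n$.
\item[(A4)] $\mu_1=\dots=\mu_M$.
\end{itemize}
They also ask for compact supports in (A2). Our upper bounds do not need this, and our examples satisfy it.

Take weights $\alpha_m\ge0$ summing to one and $\bar c=\sum_m\alpha_mc_m$. The generated sample is $\Gen(T_\alpha(Z),\bar c)$, where $Z\sim\mu_1$ and $T_\alpha=\sum_m\alpha_mT_m$. Define
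\[
\nu_\alpha=(T_\alpha)_\#\mu_1,\qquad F(\nu)=\sum_{m}\alpha_mW_2^2(\nu,\mu_m),\qquad F^*=\min_\nu F(\nu).
\]
Under (A2) the minimizer exists and is unique \citep{agueh2011}. It is the barycenter $\beta$, and it is supported in $\mathcal Z$.

By (A1), encoding is an isometry. The squared Wasserstein distance with respect to $d_\Enc$ between distributions with labels $c$ and $c'$ is therefore the squared distance between their latent laws plus $|c-c'|^2$. The label terms in the barycenter cost are minimized at $\bar c$. Hence the excess cost on the data space equals $F(\nu_\alpha)-F^*$, and the distance to the barycenter equals $W_2(\nu_\alpha,\beta)$. We work in the latent space from now on.

The barycenter theorem of \citet[Section 4.3, Equation (4)]{kim2023} states that $\nu_\alpha=\beta$ under (A1)--(A4), and that under (A1)--(A3),
\begin{equation}\label{eq:claim}
F(\nu_\alpha)-F^*\le H:=\frac12\sum_{m,n}\alpha_m\alpha_n\eta_{mn}^2,\qquad\eta_{mn}:=\|T_n-T_{mn}\circ T_m\|_{\mu_1}.
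\end{equation}
Training only encourages (A4). We replace it by a condition under which the latent distributions may differ and need not be compatible.
\begin{itemize}
\item[(B)] (Well-conditioned transport) For some $0<a\le1\le b$, each $T_m$ agrees $\mu_1$-almost everywhere with the gradient of some $\varphi_m\in\Phi(a,b)$.
\end{itemize}
Condition (A4) implies (B) with $\kappa=1$. Condition (B) involves only the maps out of the reference domain.

\subsection{Generation along Approximate Geodesics}\label{sec4.2}
The geodesic theorem of \citet{kim2023} concerns the path from the reference domain to one other observed domain. Theorem~\ref{thm:distortion} controls the path between any two generated distributions.

\begin{corollary}\label{cor:geodesic}
Assume (A1)--(A3) and (B). Let $\alpha,\alpha'$ be weight vectors and $\alpha(t)=(1-t)\alpha+t\alpha'$. For $s,t\in[0,1]$,
\[
\frac{2\sqrt\kappa}{\kappa+1}\,|s-t|\,W_2(\nu_\alpha,\nu_{\alpha'})\le W_2(\nu_{\alpha(s)},\nu_{\alpha(t)})\le\frac{\kappa+1}{2\sqrt\kappa}\,|s-t|\,W_2(\nu_\alpha,\nu_{\alpha'}).
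\]
\end{corollary}

\subsection{Generation near the Wasserstein Barycenter}\label{sec4.3}
We now state the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and (B). For every $d$, $M$, and $\alpha$,
\begin{align}
F(\nu_\alpha)&\le\frac{F^*}{1-(1-\alpha_1)\delta^2}\le\frac{(\kappa+1)^2}{4\kappa}\,F^*,\label{eq:ratio}\\
W_2^2(\nu_\alpha,\beta)&\le4\delta^2\,\frac{1+\delta^2}{1-\delta^2}\,F^*=(1+\delta^2)\frac{(\kappa-1)^2}{\kappa}\,F^*.\label{eq:distance}
\end{align}
\end{theorem}
At $\kappa=1$ we recover exactness under (A4). As $\kappa\to\infty$, the first factor in \eqref{eq:ratio} increases to the factor $1/\alpha_1$ of \citet{lindheim2023}, and it is strictly smaller for every finite $\kappa$ when $\alpha_1<1$. Running our proof with \eqref{eq:known} in place of Theorem~\ref{thm:distortion} would replace $\delta^2$ by the larger number $1-1/\kappa$, which is of first order in $\kappa-1$.

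Inequality \eqref{eq:distance} compares the error with $F^*$, the Wasserstein variance of the representations. It says that the output lies within about $\kappa-1$ standard deviations of the barycenter when $\kappa$ is close to one.

Condition (B) can be checked from the latent densities.

\begin{corollary}\label{cor:logconcave}
Assume (A1)--(A3). Suppose that each $\mu_m$ has a density $e^{-V_m}$ on $\R^d$, where $V_m\in C^2$ and $\lambda I\preceq\nabla^2V_m\preceq\Lambda I$ with $\lambda>0$. Then \eqref{eq:ratio} and \eqref{eq:distance} hold with $\kappa=\Lambda/\lambda$.
\end{corollary}

For compactly supported representations, Hessian bounds may be known only on a convex domain. The second-order behavior persists there.

\begin{proposition}\label{prop:domain}
Assume (A1)--(A3). Let $\Omega$ be open and convex with $\mu_1(\Omega)=1$, and suppose that $T_m=\nabla\varphi_m$ with $\varphi_m\in C^2(\Omega)$ and $aI\preceq\nabla^2\varphi_m\preceq bI$ on $\Omega$ for all $m$. If $\delta':=\sqrt{3/2}\,\delta<1$, then the first inequalities in \eqref{eq:ratio} and \eqref{eq:distance} hold with $\delta'$ in place of $\delta$.
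\end{proposition}

\subsection{An Additive Bound without Regularity}\label{sec4.4}
We return to \eqref{eq:claim}. The last step of its proof in \citet{kim2023} requires the difference of squares $\|T_m-T_n\|_{\mu_1}^2-\|T_m-T_{mn}\circ T_m\|_{\mu_1}^2$ to be at most $\eta_{mn}^2$ on average over $m$ and $n$. This omits a cross term that is linear in the defect $T_n-T_{mn}\circ T_m$, so it is not evident that any multiple of $H$ is a valid bound. Using the optimal maps in both directions gives one.

\begin{theorem}\label{thm:additive}
Under (A1)--(A3),
\[
F(\nu_\alpha)-F^*\le\sum_{m,n}\alpha_m\alpha_n\eta_{mn}\eta_{nm}\le2H.
\]
If all $T_{mn}$ are affine, both upper bounds can be halved.
\end{theorem}
In particular, \eqref{eq:claim} is correct for Gaussian representations. The next section shows that the factor $2$ is needed in general.

\section{Worst-Case Examples}\label{sec5}
\subsection{Setting}
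An \emph{instance} consists of positive weights and compactly supported, absolutely continuous distributions $\mu_1,\dots,\mu_M$, together with their optimal maps. Taking distinct labels and the identity encoder and generator on a large ball, every instance satisfies (A1)--(A3).

One might hope to reduce the error by changing the reference or by transporting a sample several times. The following class allows both.

\begin{definition}\label{def:based}
Let $m_0$ be a possibly random index, and let $Z_0$ have law $\mu_{m_0}$ given $m_0$. A distribution in $\mathcal P_2(\R^d)$ is \emph{transport-based} if it is the law of a random vector that lies almost surely in the affine hull of
\[
\big\{T_{m_{k-1}m_k}\circ\dots\circ T_{m_0m_1}(Z_0):k\ge0,\ m_1,\dots,m_k\in\{1,\dots,M\}\big\}.
\]
\end{definition}
The class contains $\nu_\alpha$, its analogues for other references, and their mixtures. The coefficients of the affine combination may be negative and may depend on the sample.

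\subsection{Results}
\begin{theorem}\label{thm:sharp}
Fix $\kappa>1$. Over the instances with $d=2$, $M=3$, and $F^*>0$ that satisfy (B) with $b/a=\kappa$,
\[
\sup\frac{F(\nu_\alpha)}{F^*}=\frac{(\kappa+1)^2}{4\kappa},\qquad
4\delta^2\le\sup\frac{W_2^2(\nu_\alpha,\beta)}{F^*}\le4\delta^2\,\frac{1+\delta^2}{1-\delta^2}.
\]
The constant $4\kappa/(\kappa+1)^2$ in Theorem~\ref{thm:distortion} cannot be increased.
\end{theorem}
The examples are smoothed linear images of a regular polygon. The generator matches vertices with equal indices, while the barycenter matches each vertex with a neighbor.

\begin{theorem}\label{thm:two}
For every $C_0<2$ and $d\ge16$, there is an instance with $M=3$, equal weights, and $H>0$ in which every transport-based distribution $\nu$ satisfies
\[
F(\nu)-F^*>C_0H.
\]
The value of $H$ is the same for all three choices of reference. In particular, \eqref{eq:claim} is false in general.
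\end{theorem}
Together with Theorem~\ref{thm:additive}, this shows that latent interpolation has the smallest worst-case error, in units of $H$, among all transport-based generators. In the example, each atom carries a sign that all pairwise optimal maps preserve, although a good three-way matching must combine opposite signs.

\section{Conclusion}\label{sec6}
The worst-case approximation factor of the Wasserstein geodesic generator is $(\kappa+1)^2/(4\kappa)$ for potentials with condition number $\kappa$. Its worst-case additive error for arbitrary potentials is $2H$. Its worst-case squared distance to the barycenter is $(1+o(1))(\kappa-1)^2F^*$ as $\kappa\to1$. Like the original theorem, these results assume an invertible encoder and exact transport maps. We have not determined the optimal factor for each fixed $\alpha_1$, the optimal distance constant for each fixed $\kappa$, or the optimal additive constant in dimensions $2$ through $15$.

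\appendix
\section{Theoretical Results with Proofs}\label{appA}
\subsection{Auxiliary Lemmas}\label{appA.1}
The first two lemmas are known \citep{taylor2017,agueh2011}. We include their short proofs.

\begin{lemma}\label{lem:twopoint}
Let $\delta>0$, and let $u:\R^d\to\R$ be differentiable with $\delta|\cdot|^2/2\pm u$ convex. For all $x,y$,
\begin{equation}\label{eq:twopoint}
\Big|u(x)-u(y)-\tfrac12\ip{\nabla u(x)+\nabla u(y)}{x-y}\Big|\le\frac{\delta^2|x-y|^2-|\nabla u(x)-\nabla u(y)|^2}{4\delta}.
\end{equation}
\end{lemma}
\begin{proof}
For every $z$, convexity gives
\[
u(x)+\ip{\nabla u(x)}{z-x}-\tfrac\delta2|z-x|^2\le u(z)\le u(y)+\ip{\nabla u(y)}{z-y}+\tfrac\delta2|z-y|^2.
\]
Taking $z=(x+y)/2+(\nabla u(x)-\nabla u(y))/(2\delta)$ proves the inequality without the absolute value. Apply the same argument to $-u$.
\end{proof}

For a coupling $Y=(Y_1,\dots,Y_M)$ of $\mu_1,\dots,\mu_M$, let $\mathcal V(Y)=\frac12\sum_{m,n}\alpha_m\alpha_n\E|Y_m-Y_n|^2$. We also write
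\[
L=\frac12\sum_{m,n}\alpha_m\alpha_nW_2^2(\mu_m,\mu_n),\qquad U=\frac12\sum_{m,n}\alpha_m\alpha_n\|T_m-T_n\|_{\mu_1}^2.
\]

\begin{lemma}\label{lem:bary}
For any $\mu_1,\dots,\mu_M\in\mathcal P_2(\R^d)$, we have $F^*=\inf_Y\mathcal V(Y)$. Every barycenter is the law of $\sum_m\alpha_mY_m$ for some minimizing coupling $Y$. If $(T_m)_\#\mu_1=\mu_m$ for all $m$, then $L\le F^*\le F(\nu_\alpha)\le U$.
\end{lemma}
\begin{proof}
For points $y_m,z$ and $\bar y=\sum_m\alpha_my_m$,
\begin{equation}\label{eq:variance}
\sum_m\alpha_m|y_m-z|^2=\frac12\sum_{m,n}\alpha_m\alpha_n|y_m-y_n|^2+|z-\bar y|^2.
\end{equation}
Taking $z=\bar y$ shows that $F(\Law(\bar Y))\le\mathcal V(Y)$ for every coupling. Conversely, given $Z\sim\nu$, glue optimal couplings $(Z,Y_m)$ of $\nu$ and $\mu_m$. Then $F(\nu)=\mathcal V(Y)+\E|Z-\bar Y|^2$. These two facts prove the first two assertions. The last follows from $\mathcal V\ge L$ and from the coupling $Y_m=T_m(Y_1)$.
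\end{proof}

The third lemma identifies optimal couplings between linear images of a polygon. Let $O_\theta$ be the planar rotation by $\theta$ and $J=O_{\pi/2}$. A real $2\times2$ matrix decomposes as $K=K_s+\omega(K)J$, where $K_s$ is symmetric and $\omega(K)=(K_{21}-K_{12})/2$.

\begin{lemma}\label{lem:polygon}
Let $\xi$ be uniform on the vertices of a regular $N$-gon inscribed in the unit circle, with $N\ge3$, and let $\tau=\tan(\pi/N)$. Let $P,Q$ be $2\times2$ matrices and $K=P^\top Q$. Suppose that $K_s$ is positive definite and $|\omega(K)|\le\tau\tr K/2$. Then $(P\xi,Q\xi)$ is an optimal coupling of its marginals. It is the only one if the inequality is strict.
\end{lemma}
\begin{proof}
The matrix $K$ is invertible, and hence so are $P$ and $Q$. Every coupling is therefore $(P\xi,Q\xi')$ with $\xi'$ distributed as $\xi$, and its cost exceeds that of $(P\xi,Q\xi)$ by $2\E\ip{\xi}{K(\xi-\xi')}$.

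Let $\theta$ and $\theta+2\sigma$ be the angles of $\xi$ and $\xi'$, with $\sigma\in\{0,\pi/N,\dots,(N-1)\pi/N\}$. Put $e(\theta)=(-\sin\theta,\cos\theta)$. Then
\[
\xi'-\xi=2\sin\sigma\;e(\theta+\sigma),\qquad\ip{\xi}{J\xi'}=-\sin2\sigma.
\]
Let $q(\theta)=\ip{e(\theta)}{K_se(\theta)}>0$ and $k=\tr K/2$. The function $q-k$ is a linear combination of $\cos2\theta$ and $\sin2\theta$. It thus has a periodic antiderivative $f$, and
\[
f(\theta+2\sigma)-f(\theta)=(q(\theta+\sigma)-k)\sin2\sigma.
\]
The left side has mean zero because $\xi$ and $\xi'$ have the same law. Hence $k\,\E\sin2\sigma=\E[q(\theta+\sigma)\sin2\sigma]$, and
\begin{align*}
\E\ip{\xi}{K(\xi-\xi')}&=\tfrac12\E\ip{\xi-\xi'}{K_s(\xi-\xi')}+\omega(K)\,\E\sin2\sigma\\
&=\E\Big[2q(\theta+\sigma)\sin\sigma\Big(\sin\sigma+\frac{\omega(K)}k\cos\sigma\Big)\Big].
\end{align*}
If $\sigma\ne0$, then $\sin\sigma>0$ and $\sin\sigma\ge\tau|\cos\sigma|$. The integrand is therefore nonnegative. Under the strict hypothesis it is positive whenever $\sigma\neq0$.
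\end{proof}

\subsection{Proofs of Theoretical Results}\label{appA.2}
\subsubsection{Proof of Lemma \ref{lem:key}.}
Inequality \eqref{eq:key} is homogeneous, so we may divide both potentials by $(a+b)/2$. Then $\varphi=|\cdot|^2/2+u$ and $\psi=|\cdot|^2/2+v$, where $u$ and $v$ satisfy \eqref{eq:twopoint}. They grow at most quadratically, so all expectations below are finite. Put
\[
W=X-Y,\qquad G=\tfrac12\big[(\nabla u-\nabla v)(X)+(\nabla u-\nabla v)(Y)\big].
\]
The function $\nabla\varphi-\nabla\psi$ equals $G+D$ at $X$ and $G-D$ at $Y$. Consequently,
\begin{equation}\label{eq:identities}
\nabla\varphi(X)-\nabla\psi(Y)=G+S,\qquad\|\nabla\varphi-\nabla\psi\|_\rho^2=\E|G|^2+\E|D|^2.
\end{equation}
Moreover, $\nabla u(X)-\nabla u(Y)=S-W+D$ and $\nabla v(X)-\nabla v(Y)=S-W-D$.

Apply \eqref{eq:twopoint} to $u$ and to $v$ and take expectations. The function values cancel because $X$ and $Y$ have the same law. This gives
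\[
2\delta\,|\E\ip GW|\le\delta^2\E|W|^2-\E|S-W|^2-\E|D|^2.
\]
Since $0\le\ell\le\delta$, the left side is at least $-2\ell\,\E\ip GW$. Expanding $|S-W|^2$ and then maximizing over $W$ pointwise,
\[
\E|S|^2+\E|D|^2\le2\E\ip{S+\ell G}{W}-(1-\delta^2)\E|W|^2\le\frac{\E|S+\ell G|^2}{1-\delta^2}.
\]
The identity $|S+\ell G|^2=(1-\ell)|S|^2+\ell|S+G|^2-\ell(1-\ell)|G|^2$ turns this into
\[
(\ell-\delta^2)\E|S|^2+(1-\delta^2)\E|D|^2\le\ell\,\E|S+G|^2-\ell(1-\ell)\E|G|^2.
\]
Subtract $\ell(1-\ell)\E|D|^2$ from both sides and use \eqref{eq:identities}. As $1-\delta^2-\ell(1-\ell)=\gamma_2$, the result is \eqref{eq:key}.\qed

\subsubsection{Proofs of Theorem \ref{thm:distortion} and Corollary \ref{cor:geodesic}.}
We may assume $a<b$, since the case $a=b$ follows by enlarging $b$ and passing to the limit. The upper bound comes from the coupling $X=Y$. The gradients are continuous and injective, so an optimal coupling can be written as $(\nabla\varphi(X),\nabla\psi(Y))$ with $X,Y\sim\rho$. The left side of \eqref{eq:key} is nonnegative. Taking $\ell=\delta^2$ and dividing by $\ell$ gives the lower bound.

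The set $\Phi(a,b)$ is convex, so the theorem applies to any two of the maps $T_{\alpha(t)}$. We also have $\|T_{\alpha(s)}-T_{\alpha(t)}\|_{\mu_1}=|s-t|\,\|T_\alpha-T_{\alpha'}\|_{\mu_1}$. Applying the theorem to the pairs $(s,t)$ and $(0,1)$ proves the corollary.\qed

\subsubsection{Proof of Theorem \ref{thm:main}.}
Again we may assume $\delta>0$. We identify $T_m$ with $\nabla\varphi_m$.

We first prove \eqref{eq:ratio}. The case $\alpha_1=1$ is trivial. The terms of $U-L$ with $m=1$ or $n=1$ vanish, because $T_1$ is the identity and the $T_m$ are optimal. By Theorem~\ref{thm:distortion},
\[
U-L\le\frac{\delta^2}2\sum_{m,n\ge2}\alpha_m\alpha_n\|T_m-T_n\|_{\mu_1}^2
\le\delta^2(1-\alpha_1)\sum_{m\ge2}\alpha_m\|T_m-T_\alpha\|_{\mu_1}^2\le\delta^2(1-\alpha_1)U.
\]
The second inequality is \eqref{eq:variance} with weights $\alpha_m/(1-\alpha_1)$, $m\ge2$, and $z=T_\alpha$. The third is \eqref{eq:variance} with the original weights. Since $F(\nu_\alpha)\le U$ and $L\le F^*$, we obtain \eqref{eq:ratio}.

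Next we prove \eqref{eq:distance}. By Lemma~\ref{lem:bary} and the injectivity of the maps, there are random vectors $X_1,\dots,X_M$, each with law $\mu_1$, such that
\[
Z:=\sum_m\alpha_mT_m(X_m)\sim\beta,\qquad\frac12\sum_{m,n}\alpha_m\alpha_n\E|T_m(X_m)-T_n(X_n)|^2=F^*.
\]
Let $S_{mn},D_{mn}$ be the vectors of Lemma~\ref{lem:key} for $(\varphi,\psi,X,Y)=(\varphi_m,\varphi_n,X_m,X_n)$. Their definition gives $S_{nm}=-S_{mn}$ and $D_{nm}=D_{mn}$. Take $\ell=2\delta^2/(1+\delta)$, which lies in $(\delta^2,\delta)$. Summing \eqref{eq:key} and using $U\ge F^*$,
\begin{equation}\label{eq:summed}
\frac12\sum_{m,n}\alpha_m\alpha_n\big(\gamma_1\E|S_{mn}|^2+\gamma_2\E|D_{mn}|^2\big)\le\ell F^*-\ell(1-\ell)U\le\ell^2F^*.
\end{equation}
Define
\[
e_n=Z-T_\alpha(X_n)=\sum_m\alpha_m(S_{mn}+D_{mn}),\qquad Q=\sum_n\alpha_n\E|e_n|^2,\qquad q=\E\Big|\sum_n\alpha_ne_n\Big|^2.
\]
Each pair $(T_\alpha(X_n),Z)$ couples $\nu_\alpha$ with $\beta$, so $W_2^2(\nu_\alpha,\beta)\le Q$. The symmetries of $S$ and $D$ give
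\[
Q=\frac12\sum_{m,n}\alpha_m\alpha_n\E\big[\ip{e_n-e_m}{S_{mn}}+\ip{e_n+e_m}{D_{mn}}\big].
\]
Also $\frac12\sum_{m,n}\alpha_m\alpha_n\E|e_n\pm e_m|^2=Q\pm q$. By the Cauchy--Schwarz inequality, \eqref{eq:summed}, and $\gamma_1\le\gamma_2$,
\[
Q^2\le\Big(\frac{Q-q}{\gamma_1}+\frac{Q+q}{\gamma_2}\Big)\ell^2F^*\le Q\Big(\frac1{\gamma_1}+\frac1{\gamma_2}\Big)\ell^2F^*.
\]
For our choice of $\ell$,
\[
\gamma_1=\frac{\delta^2(1-\delta)}{1+\delta},\qquad\frac{\ell^2}{\gamma_1}=\frac{4\delta^2}{1-\delta^2},\qquad\gamma_2\ge\gamma_1+(1-\delta)^2=\frac{\gamma_1}{\delta^2}.
\]
Hence $Q\le4\delta^2(1+\delta^2)F^*/(1-\delta^2)$.\qed

\subsubsection{Proof of Corollary \ref{cor:logconcave}.}
We use Caffarelli's contraction theorem \citep{caffarelli2000,chewi2023}. It states that the optimal map from a density $e^{-V}$ on $\R^d$ with $\nabla^2V\preceq\Lambda I$ to a density $e^{-V'}$ with $\nabla^2V'\succeq\lambda I$ is $\sqrt{\Lambda/\lambda}$-Lipschitz. Apply it to $T_m=\nabla\varphi_m$ and to its inverse, which is the gradient of the convex conjugate of $\varphi_m$. By the duality between smoothness and strong convexity, $\varphi_m\in\Phi(\sqrt{\lambda/\Lambda},\sqrt{\Lambda/\lambda})$. Thus (B) holds with $\kappa=\Lambda/\lambda$.\qed

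\subsubsection{Proof of Proposition \ref{prop:domain}.}
We may assume $\delta>0$. The proofs of Lemma~\ref{lem:key} and Theorems~\ref{thm:distortion} and~\ref{thm:main} use the class $\Phi(a,b)$ only through quadratic growth, injectivity of the gradients, and \eqref{eq:twopoint} on a set of full measure. The first two properties hold on the convex set $\Omega$. It remains to prove \eqref{eq:twopoint} on $\Omega$, with $\delta'$ in place of $\delta$, for a function $u$ with $-\delta I\preceq\nabla^2u\preceq\delta I$.

For $x,y\in\Omega$, let $w=x-y$ and $g(s)=\nabla^2u(y+sw)w$. Put
\[
p=\int_0^1g(s)\,ds=\nabla u(x)-\nabla u(y),\qquad r=\int_0^1(\tfrac12-s)g(s)\,ds.
\]
Integration by parts shows that the left side of \eqref{eq:twopoint} equals $|\ip rw|$. The functions $1$ and $\sqrt{12}(\frac12-s)$ are orthonormal on $[0,1]$, so Bessel's inequality gives $|p|^2+12|r|^2\le\delta^2|w|^2$. Therefore
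\[
|p|^2+4\delta'|\ip rw|\le|p|^2+12|r|^2+\tfrac13\delta'^2|w|^2\le\big(\delta^2+\tfrac13\delta'^2\big)|w|^2=\delta'^2|w|^2,
\]
as required.\qed

\subsubsection{Proof of Theorem \ref{thm:additive}.}
Fix $m,n$ and let $Z\sim\mu_1$. Set
\[
X=T_m(Z),\qquad Y=T_n(Z),\qquad X'=T_{nm}(Y),\qquad Y'=T_{mn}(X).
\]
The pairs $(X,Y')$ and $(X',Y)$ are optimal couplings of $\mu_m$ and $\mu_n$, and $(X',Y')$ is a coupling of the same distributions. Expanding the squares gives
\begin{equation}\label{eq:four}
\E|X-Y|^2+\E|X'-Y'|^2-2W_2^2(\mu_m,\mu_n)=2\E\ip{X-X'}{Y'-Y}\le2\eta_{nm}\eta_{mn}.
\end{equation}
Since $\E|X'-Y'|^2\ge W_2^2(\mu_m,\mu_n)$, we get
\[
\|T_m-T_n\|_{\mu_1}^2-W_2^2(\mu_m,\mu_n)\le2\eta_{mn}\eta_{nm}.
\]
Summing and using Lemma~\ref{lem:bary} yields $F(\nu_\alpha)-F^*\le U-L\le\sum_{m,n}\alpha_m\alpha_n\eta_{mn}\eta_{nm}$. This is at most $2H$ because $2\eta_{mn}\eta_{nm}\le\eta_{mn}^2+\eta_{nm}^2$.

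If $T_{mn}$ is affine, its linear part is symmetric, since it is the gradient of a convex function on a set of positive Lebesgue measure. We have $Y=T_{mn}(X')$ and $Y'=T_{mn}(X)$, where $X$ and $X'$ have the same law. Hence $\E\ip XY=\E\ip{X'}{Y'}$. The first two terms of \eqref{eq:four} are then equal, which saves the factor $2$.\qed

\subsubsection{Proof of Theorem \ref{thm:sharp}.}
The upper bounds are in Theorem~\ref{thm:main}. For the lower bounds, we begin with discrete distributions and the weights $(0,\frac12,\frac12)$, and perturb them at the end.

\paragraph{Construction.}
Fix $0<r<\delta$ and $\frac12<\lambda\le1$. Let $\xi$ and $\tau$ be as in Lemma~\ref{lem:polygon}, and note that $\E\xi\xi^\top=I/2$. We let $N\to\infty$, so $\tau\to0$. Implicit constants may depend on $r$ and $\lambda$. Put
\[
A=\begin{pmatrix}1+r&0\\0&1-r\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad t=\frac{\lambda\tau\sqrt{1-r^2}}r,\qquad G=tBA^{-1/2}.
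\]
Let $\mu_1=\Law(A^{-1/2}\xi)$, $T_2=A+tB$, and $T_3=A-tB$. These two symmetric matrices have eigenvalues $1\pm\sqrt{r^2+t^2}$. For large $N$, condition (B) therefore holds with $a=1-\delta$ and $b=1+\delta$. The distributions $\mu_2,\mu_3$ are the laws of $(A^{1/2}\pm G)\xi$, and $\nu_\alpha$ is the law of $A^{1/2}\xi$. With $|\cdot|_F$ the Frobenius norm, direct calculation gives
\begin{equation}\label{eq:matrices}
\tr(A^{1/2}G)=\tr(AJ)=0,\quad\omega(A^{1/2}G)=-\lambda\tau,\quad\omega(AJ)=1,\quad|G|_F^2=\frac{2\lambda^2\tau^2}{r^2}.
\end{equation}
We apply Lemma~\ref{lem:polygon} three times. Each time $K=A+O(\tau)$, so $K_s$ is positive definite for large $N$.

\paragraph{Cost of the generated distribution.}
For $K=A^{1/2}(A^{1/2}\pm G)$ we have $\tr K/2=1$ and $|\omega(K)|=\lambda\tau\le\tau$. Hence
\[
F(\nu_\alpha)=\E|G\xi|^2=\lambda^2\tau^2/r^2.
\]

\paragraph{The barycenter.}
Let $\zeta=O_{\pi/N}\xi$. Both $O_{\pi/N}\zeta$ and $O_{-\pi/N}\zeta$ have the law of $\xi$. Define
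\[
P_\pm=(A^{1/2}\pm G)\,O_{\pm\pi/N}=A^{1/2}\pm V+O(\tau^2),\qquad V=\tau A^{1/2}J+G.
\]
Then $(P_+\zeta,P_-\zeta)$ couples $\mu_2$ with $\mu_3$. By \eqref{eq:matrices},
\[
\omega(A^{1/2}V)=(1-\lambda)\tau,\qquad|V|_F^2=2\tau^2(1-2\lambda+\lambda^2/r^2).
\]
The matrix $K=P_+^\top P_-=A+V^\top A^{1/2}-A^{1/2}V+O(\tau^2)$ has $\tr K/2=1+O(\tau^2)$ and $|\omega(K)|=2(1-\lambda)\tau+O(\tau^2)$. Because $\lambda>1/2$, Lemma~\ref{lem:polygon} shows that this coupling is the unique optimal one for large $N$. By Lemma~\ref{lem:bary}, the barycenter is unique, and
\[
\beta=\Law\big(\tfrac12(P_++P_-)\zeta\big),\qquad F^*=\tfrac14\E|(P_+-P_-)\zeta|^2=\tau^2\Big(1-2\lambda+\frac{\lambda^2}{r^2}\Big)+O(\tau^3).
\]
The coefficient of $\tau^2$ is positive since $r<1$.

\paragraph{Distance to the barycenter.}
The barycenter is within $O(\tau^2)$ of $\Law(A^{1/2}\zeta)$ in $W_2$. The matrix $K=AO_{\pi/N}=\cos(\pi/N)(A+\tau AJ)$ satisfies $\omega(K)=\tau\tr K/2$. Hence
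\[
W_2^2\big(\nu_\alpha,\Law(A^{1/2}\zeta)\big)=\E|A^{1/2}(O_{\pi/N}-I)\xi|^2=2-2\cos(\pi/N),
\]
and so $W_2^2(\nu_\alpha,\beta)=\tau^2+O(\tau^3)$.

\paragraph{Limits and smoothing.}
For $\lambda=1$, the ratio $F(\nu_\alpha)/F^*$ tends to $1/(1-r^2)$ as $N\to\infty$. The ratio $W_2^2(\nu_\alpha,\beta)/F^*$ tends to $(1-2\lambda+\lambda^2/r^2)^{-1}$, which approaches $4r^2$ as $\lambda\downarrow1/2$. Letting $r\uparrow\delta$ gives the claimed values.

Now fix $r,\lambda,N$. Convolve $\mu_1$ with the uniform distribution on a disk of radius $\varepsilon$, keep the linear maps $T_2,T_3$, and use the weights $(\varepsilon,\frac{1-\varepsilon}2,\frac{1-\varepsilon}2)$. This is an instance satisfying (B). As $\varepsilon\to0$, the inputs and the generated distribution converge in $W_2$ to their discrete counterparts. All of them, and all barycenters, are supported in one closed ball. The distributions on that ball form a $W_2$-compact set, on which the functionals $F$ converge uniformly. Thus the minimum values converge. The barycenters converge too, because the limiting minimizer is unique. Both ratios are therefore approached by instances.

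Finally, a larger constant $c$ in Theorem~\ref{thm:distortion} would give $F(\nu_\alpha)\le U\le L/c\le F^*/c$ for all these instances, which contradicts the first supremum.\qed

\subsubsection{Proof of Theorem \ref{thm:two}.}
\paragraph{Construction.}
Let $N$ be large, $h=2\pi/N$, and $\theta=h/2-h^3\in(0,h/2)$. Put $\theta_{12}=\theta_{31}=\theta$ and $\theta_{23}=\theta+h$. Consider the Hermitian $3\times3$ matrix with diagonal entries $1+2h$ and entries $e^{i\theta_{mn}}$ at $(m,n)=(1,2),(2,3),(3,1)$. After subtracting the all-ones matrix, the diagonal entries are $2h$, and the off-diagonal absolute row sums are at most $2\theta+h\le2h$. The matrix is thus positive semidefinite. Hence there are $v_1,v_2,v_3\in\mathbb C^3$ with $|v_m|^2=1+2h$ and $v_n^*v_m=e^{i\theta_{mn}}$ for these three pairs.

Let $(s_1,s_2,s_3)=(1,1,-1)$, let $w>0$ satisfy $2w^2=\cos(h/2)$, and let $f_1,f_2,f_3$ be the standard basis of $\R^3$. For a phase $k\in\mathbb Z/N\mathbb Z$ and a sign $j\in\{\pm1\}$, define
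\[
y_m(k,j)=\big(\mathbf 1_{\{j=1\}}e^{ikh}v_m,\ \mathbf 1_{\{j=-1\}}e^{ikh}v_m,\ js_mw,\ 3jf_m\big)\in\mathbb C^3\times\mathbb C^3\times\R\times\R^3\cong\R^{16}.
\]
If $d>16$, append zeros. Let $\mu_m^0$ be uniform on the $2N$ points $y_m(k,j)$, and let $F_0$ be the barycenter cost of these distributions with equal weights. For the three pairs above,
\begin{equation}\label{eq:inner}
\ip{y_m(k,j)}{y_n(k',j')}=\mathbf 1_{\{j=j'\}}\cos\big(\theta_{mn}+(k-k')h\big)+jj's_ms_nw^2.
\end{equation}

\paragraph{The optimal maps.}
We have $0<\theta<h/2$ and $\cos\theta-w^2>w^2$. For fixed $(k,j)$, the expression \eqref{eq:inner} therefore has a unique maximizer $(k',j')$. It is $(k,j)$ for the pairs $(1,2)$ and $(3,1)$, and $(k+1,j)$ for the pair $(2,3)$. These assignments are bijections, so they and their inverses are the unique optimal maps. All of them preserve the sign.

A tour of the three domains shifts the phase by one step. For any choice of reference, the only nonzero defects are thus the two between the other domains, and each equals $|e^{ih}-1|\sqrt{1+2h}$. Consequently,
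\begin{equation}\label{eq:H}
H=\tfrac49(1+2h)\sin^2(h/2)=\tfrac19h^2+O(h^3).
\end{equation}

\paragraph{A cheap coupling.}
For a triple $y=(y_1,y_2,y_3)$ with $y_m=y_m(k_m,j_m)$, let $\bar y$ be its mean, and put
\[
\Gamma(y)=\ip{y_1}{y_2}+\ip{y_2}{y_3}+\ip{y_3}{y_1},\qquad\mathrm{Var}(y)=\tfrac13\sum_m|y_m-\bar y|^2=\tfrac29\sum_m|y_m|^2-\tfrac29\Gamma(y).
\]
The sum of squared norms is the same for all triples. The triples $(y_1(k,j),y_2(k,j),y_3(k,-j))$ all have $\Gamma=\Gamma_0:=\cos\theta+3w^2$. Call their common variance $V_0$. With $(k,j)$ uniform they form a coupling of the $\mu_m^0$, so $\min F_0\le V_0$.

\paragraph{Triples with equal signs.}
If $j_1=j_2=j_3$, then $\Gamma(y)+w^2$ is a sum of three cosines. Replacing $\theta$ by $h/2$ changes this sum by at most $3h^3$. The three angles then become odd multiples of $h/2$ whose sum is $5h/2$ modulo $2\pi$. For $N\ge5$ they cannot all be $\pm h/2$ modulo $2\pi$. Therefore
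\[
\Gamma(y)\le2\cos(h/2)+\cos(3h/2)+3h^3-w^2.
\]
On the other hand, $\Gamma_0\ge\cos(h/2)+3w^2=3\cos(h/2)-w^2$. It follows that
\begin{equation}\label{eq:gap}
\mathrm{Var}(y)\ge V_0+\Delta,\qquad\Delta:=\tfrac29\big(\cos(h/2)-\cos(3h/2)-3h^3\big)=\tfrac29h^2+O(h^3).
\end{equation}

\paragraph{Triples with unequal signs.}
Let $\mathcal A_j$ be the affine hull of all points $y_m(k,j)$ with sign $j$, and let $z\in\mathcal A_j$. The coordinates of $z$ in the $\R^3$ block sum to $3j$. If the signs in $y$ are not all equal, the corresponding sum for $\bar y$ is $j_1+j_2+j_3=\pm1$. Hence $|z-\bar y|^2\ge4/3$. Also $\Gamma(y)\le3+3w^2\le\Gamma_0+3$, so $\mathrm{Var}(y)\ge V_0-2/3$.

Since $\Delta\le2/3$, the two cases together give
\[
\tfrac13\sum_m|z-y_m|^2=\mathrm{Var}(y)+|z-\bar y|^2\ge V_0+\Delta
\]
for every triple $y$ and every $z\in\mathcal A_1\cup\mathcal A_{-1}$. Choose each $y_m$ nearest to $z$ and integrate over $z$. We obtain
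\begin{equation}\label{eq:hull}
F_0(\nu')\ge V_0+\Delta\quad\text{for every $\nu'\in\mathcal P_2(\R^d)$ concentrated on }\mathcal A_1\cup\mathcal A_{-1}.
\end{equation}

\paragraph{Smoothing.}
Let $\mu_m$ be the law of $Y_m+\varepsilon u$, where $Y_m\sim\mu_m^0$ and $u$ is independent and uniform on the unit ball of $\R^d$. We claim that for small $\varepsilon$ the optimal maps translate each ball according to the discrete optimal map.

To see this, fix two domains and number their atoms $x_i$ and $x_i'$ so that the optimal matching is $i\mapsto i$. By \eqref{eq:inner}, $\ip{x_i}{x_i'}$ is a constant $c$, and there is $g>0$ with $\ip{x_i}{x_{i'}'}\le c-g$ for $i\ne i'$. Any coupling of the smoothed distributions can be written as $(x_I+\varepsilon u,\,x'_{I'}+\varepsilon u')$, where $u,u'$ are uniform on the unit ball, $u$ is independent of $I$, and $u'$ is independent of $I'$. Since $\E\ip{x_{I'}}{u'}=\E\ip{u}{x_I'}=0$,
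\begin{align*}
\E\ip{x_I+\varepsilon u}{x'_{I'}+\varepsilon u'}
&=\E\ip{x_I}{x'_{I'}}+\varepsilon\E\ip{x_I-x_{I'}}{u'}+\varepsilon\E\ip{u}{x'_{I'}-x'_I}+\varepsilon^2\E\ip u{u'}\\
&\le c+\varepsilon^2\E|u|^2-(g-2\varepsilon R)\,\mathbb P(I\ne I'),
\end{align*}
where $R$ bounds the diameters of the two sets of atoms. For $\varepsilon<g/(2R)$, the maximum is attained by $I'=I$ and $u'=u$. This proves the claim.

The value of $H$ is thus still given by \eqref{eq:H}. Adding the same $\varepsilon u$ to all three members of the cheap coupling shows that $F^*\le V_0$.

Finally, let $Z$ have a transport-based law $\nu$, built from $Z_0=y_{m_0}(k,j)+\varepsilon u$. Every composition of optimal maps preserves $j$ and $u$. Hence $Z-\varepsilon u\in\mathcal A_j$ almost surely. By \eqref{eq:hull}, the triangle inequality for $W_2$, and Minkowski's inequality,
\[
\sqrt{F(\nu)}\ge\sqrt{F_0(\Law(Z-\varepsilon u))}-2\varepsilon\ge\sqrt{V_0+\Delta}-2\varepsilon.
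\]
For small $\varepsilon$ this gives $F(\nu)-F^*\ge\Delta-4\varepsilon\sqrt{V_0+\Delta}$, uniformly over transport-based $\nu$. By \eqref{eq:H} and \eqref{eq:gap}, $\Delta/H\to2$ as $N\to\infty$. Choose first $N$ with $\Delta>C_0H$, and then $\varepsilon$ small enough.\qed

\end{document}
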